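# Hindsight Bias: Temporal Difference Learning on Optimal Reward Redistributions

Claude

*Autonomous unpublished manuscript*

## Abstract

RUDDER replaces a delayed reward by differences of consecutive $Q$-values, which makes all expected future rewards zero. The redistributed reward is then often passed to a temporal difference (TD) method. We ask what TD learns if the redistribution is exactly optimal. It learns the correct values plus a *hindsight bias*: an action is credited with the luck of other episodes that reach the same later states. The bias is a sum over the whole delay, yet it obeys sharp bounds that do not grow with the delay.

(i) The total squared bias of the advantages of TD($\lambda$) is at most $(1-\lambda)^2c_T^2$ times the return variance caused by random transitions. Here $c_0=0$ and $c_n=(1+c_{n-1}^2)/2<1$, and the constant is exact for every horizon $T$.

(ii) For returns in $[0,1]$, the worst bias at a state-action pair of visitation probability $d$ is $(1-\lambda)(\log(1/d)+O(1))$. This suffices to trap SARSA($\lambda$) and $Q$-learning at the worst policy.

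(iii) Entropy regularization removes such traps above a critical temperature. For a bounded number of decisions and arbitrary delays, this temperature is exactly $1-\lambda$. For arbitrary tasks it lies between $1-\lambda$ and $\frac43(1-\lambda)$.

## 1 Introduction

Reward redistribution moves a delayed reward to the steps at which the expected return changes. Arjona-Medina et al. [1] call a redistribution **optimal** if it leaves no expected future reward. They show that such a redistribution pays the difference of two consecutive $Q$-values, and that its mean gives the correct advantages.

Their algorithm RUDDER does not always stop at this mean. One of its proposed variants runs $Q$-learning on the redistributed reward, and its Atari agent passes this reward to generalized advantage estimation (GAE) [2]. Both methods bootstrap. The authors of [1] note that the optimal redistributed reward is not Markov, but they consider $Q$-learning justified when immediate and future rewards are sampled together.

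Bootstrapping looks harmless here, since there is no future reward left to propagate. We ask **what bootstrapping adds to an optimal reward redistribution, and how much it can add**. A TD method stores one value for all visitors of a state. A redistributed reward, however, measures how lucky a visitor was to get there. TD averages this luck over the visitors and pays it to every action that leads to the state. We call the resulting error the **hindsight bias**.

Each step of the delay contributes to the bias. Bounding these contributions one by one gives an error that grows linearly with the horizon $T$, or like $\sqrt T$ in mean square. Our main finding is that **the hindsight bias has sharp bounds that do not grow with the delay**. Every contribution arises where different histories merge, and merging erases information about the earlier action. There is only a limited amount of this information to erase. Measuring it by variance gives a mean square bound, and measuring it by entropy gives a pointwise bound and a critical temperature.

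**To get an intuition**, suppose you can sell a painting in three ways. A museum pays 100. A collector pays 90. A broker delivers the painting to the same collector with probability one half, and otherwise loses it. You try the three options equally often. Their values are 100, 90 and 45, and the optimal redistribution pays these values at once.

If the broker's delivery succeeds, the redistribution pays another 45 in the state "the collector has the painting". One third of the visitors of this state come through the broker, so its average reward is 15. TD adds this average to the direct sale, which is now valued at 105. Therefore $Q$-learning prefers the collector to the museum, even with a perfect redistribution and unlimited data.

**Related Work.** Reward redistribution was introduced in [1] and extended to demonstrations [3] and to reasoning models [4]. Holzleitner et al. [5] prove local convergence of a RUDDER variant that regresses on the immediate redistributed reward. That variant does not bootstrap, so it has no hindsight bias. The optimal redistribution has the form of look-back advice [6]. In contrast, potential-based shaping [7] gives a Markov reward and is not affected.

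It is well known that TD solves an averaged model when the Markov property fails [8, 9], and our Theorem 1 is an instance of this principle. The closest work is by Han et al. [10]. They show by example that TD has a fixed point bias for rewards summed over intervals, and they remove it with a history-dependent critic. We consider rewards that are already optimally redistributed and determine the worst-case size of the bias. We know of no earlier bound on it.

We take the decomposition of the return into skill and luck from Pan and Schölkopf [11]. Total variance arguments are a standard way to remove horizon factors [12]. Pairing a forward with a backward martingale goes back to Lyons and Zheng [13], and the auxiliary process in the proof of Theorem 2 is an expected eligibility trace [14].

## 2 Hindsight Bias and Its Size

**Definitions and Optimal Reward Redistribution.** We consider a finite Markov decision process (MDP) with time-aware states, all of which are reachable. An episode consists of the pairs $X_t=(S_t,A_t)$ for $0\le t\le T$, where $T\ge1$. The return $G$ is given at the end, and its conditional mean given the episode depends only on $X_T$.

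The Markov policy $\pi$ gives every action positive probability. Expectations without a subscript refer to $\pi$. We write $J(\pi)=\mathrm E[G]$, and $q$, $v$ and $\alpha=q-v$ for the action-value, value and advantage functions of $\pi$. A pair $x$ at time $t$ has visitation probability $d(x)=\Pr(X_t=x)$.

The optimal reward redistribution for $\pi$ is [1, Theorem 2]
$$R_1=q(X_0),\qquad R_{t+1}=q(X_t)-q(X_{t-1})\quad(1\le t\le T).$$
We omit the final correction $G-q(X_T)$, which has conditional mean zero. Let $\psi(s)=\mathrm E[q(X_{t-1})\mid S_t=s]$, with $\psi=0$ at $t=0$. Since $q(X_t)$ is a martingale, we have
$$\mathrm E[R_{t+1}\mid X_t]=q(X_t)-\psi(S_t),\qquad \mathrm E[R_{k+1}\mid X_t]=0\quad(k>t).\tag{1}$$
Thus $q-\psi$ is the true action-value function of the redistributed reward [1, Theorem 3].

**Skill and Luck.** For $t\ge1$ the redistributed reward splits as $R_{t+1}=\ell_t+\alpha(X_t)$. The term $\ell_t=v(S_t)-q(X_{t-1})$ is the *luck* of the transition, and $\alpha(X_t)$ is the *skill* of the action [11]. We set
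$$\mathrm{Skill}=\sum_{t=0}^T\mathrm E[\alpha(X_t)^2],\qquad \mathrm{Luck}=\sum_{t=1}^T\mathrm E[\ell_t^2].$$
Martingale increments are orthogonal, so $\mathrm{Skill}+\mathrm{Luck}\le\mathrm{Var}[G]$. Luck has mean zero given the preceding pair, but it need not have mean zero given the state it leads to.

**Definition 1.** For $t\ge1$, the *hindsight luck* of a state is $u(s)=\mathrm E[\ell_t\mid S_t=s]=v(s)-\psi(s)$. The *hindsight bias* of a pair at time $t\ge0$, and its centered version, are
$$b(x)=\mathrm E\Big[\sum_{k=t+1}^T u(S_k)\;\Big|\;X_t=x\Big],\qquad \beta(s,a)=b(s,a)-\sum_{a'}\pi(a'\mid s)\,b(s,a').$$
The *phantom return* of a Markov policy $\pi'$ is $U(\pi')=\sum_{k=1}^T\mathrm E_{\pi'}[u(S_k)]$, where $u$ is still computed under $\pi$.

**The Limit of TD Learning.** We run tabular methods on the redistributed reward, using independent episodes from $\pi$. Updates are made after each episode in the forward view. The step size of an entry is one over its number of visits.

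**Theorem 1.** *Let $\lambda\in[0,1]$.*

*(I) SARSA($\lambda$) converges almost surely to $Q^\lambda=q-\psi+(1-\lambda)\,b$.*

*(II) The state values of TD($\lambda$) converge almost surely. With their limit as critic, the mean of GAE($\lambda$) at a state-action pair is*
$$\hat\alpha=\alpha+(1-\lambda)\,\beta .$$

*(III) $Q$-learning converges almost surely, and the greedy policies of its limit maximize $J(\pi')+U(\pi')$.*

The proof is in Section A1. The bias vanishes if transitions are deterministic, because then $\ell_t=0$. It also vanishes if each state determines its history, because then $u(S_t)=\ell_t$. Hence it needs both randomness and merging.

**The Exact Mean Square Bound.** Let
$$c_0=0,\qquad c_n=\tfrac12\,(1+c_{n-1}^2).$$
The numbers $\frac12,\frac58,\frac{89}{128},\dots$ increase to 1. They are also the values of the Cayley–Moser stopping problem [15]. The next theorem states that TD cannot invent more skill than there is luck, and that for long delays it can convert almost all luck into apparent skill.

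**Theorem 2.** *For every MDP and policy,*
$$\sum_{t=0}^T\mathrm E\big[(\hat\alpha(X_t)-\alpha(X_t))^2\big]\;\le\;(1-\lambda)^2\,c_T^2\;\mathrm{Luck}.$$
*For every $T$ and $\lambda<1$, the constant cannot be decreased.*

The proof is in Section A2. The left side is the squared error of the tabular natural policy gradient in the Fisher norm. Consequently, we can say exactly when the biased gradient is guaranteed to point uphill.

**Corollary 1.** *Let $\pi_\eta(a\mid s)\propto\pi(a\mid s)\,e^{\eta\hat\alpha(s,a)}$. If $\mathrm{Skill}>(1-\lambda)^2c_T^2\,\mathrm{Luck}$, then $J(\pi_\eta)$ has positive derivative at $\eta=0$. For $\lambda<1$ and any smaller constant, there is an MDP that satisfies the weakened condition and has a negative derivative.*

**The Sharp Pointwise Bound.** Theorem 2 says little about rarely visited pairs, but these pairs decide whether exploration succeeds. For bounded returns, their bias grows only logarithmically.

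**Theorem 3.** *Let $G\in[0,1]$, and let the pair $x$ have $q=q(x)$ and $d=d(x)$. Then*
$$-(1-q)\log\frac1{(1-q)^2\,d}\;\le\;b(x)\;\le\;q\log\frac1{q^2\,d}\,,$$
*where $0\cdot\log\infty=0$. In particular, $|b(x)|\le\log(1/d)+2/e$.*

*Conversely, for all $q\in(0,1)$ and $d\in(0,\frac14)$ there are such pairs with $b(x)\ge q\,(\log(1/d)-4)$, and such pairs with $b(x)\le-(1-q)(\log(1/d)-4)$.*

The proof is in Section A3. Thus the hindsight bias can act as a bonus for rare actions, or as a penalty on them.

**Function Approximation and Partial Observability.** Independence of the delay needs neither tables nor the Markov property. Let $\mathcal F_t$ be the history up to step $t$, and let $G$ be square integrable. An ideal return predictor gives the rewards $R_1=\mathrm E[G\mid\mathcal F_0]$ and $R_{t+1}=\mathrm E[G\mid\mathcal F_t]-\mathrm E[G\mid\mathcal F_{t-1}]$.

Let $\Pi_t$ be the orthogonal projection in $L^2$ onto the span of finitely many $\mathcal F_t$-measurable features. Linear TD($\lambda$) with separate weights for each time step has the fixed point $Q_t=\Pi_tG_t^\lambda$, where
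$$G^\lambda_T=R_{T+1},\qquad G_t^\lambda=R_{t+1}+\big((1-\lambda)\Pi_{t+1}+\lambda\big)\,G^\lambda_{t+1}.$$
The best approximation of the true action-value is $\Pi_tR_{t+1}$.

**Proposition 1.** *For all $t$ and $\lambda\in[0,1)$, we have $\mathrm E[(Q_t-\Pi_tR_{t+1})^2]\le\frac{1-\lambda}{1+\lambda}\,\mathrm{Var}[G]$.*

The proof is at the end of Section A2.

## 3 Learning Policies under Hindsight Bias

We return to the tabular setting with $G\in[0,1]$ and $\lambda<1$. The policy now changes during learning, and the redistribution is always the optimal one for the current policy.

**Traps at the Worst Policy.** A penalty on rare actions reinforces itself, since a penalized action is taken even less often.

**Theorem 4.** *For every $\lambda<1$ and $\delta\in(0,1)$, there are $\epsilon_0>0$ and an MDP with a single binary decision that has the following properties.*

*(I) Always taking the good action gives expected return at least $1-\delta$. Always taking the bad action gives at most $\delta$.*

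*(II) For every policy that takes the good action with probability in $(0,\epsilon_0]$, the three limits in Theorem 1 strictly prefer the bad action.*

The proof is in Section A4. Refitting the redistribution and acting $\epsilon$-greedily therefore reproduces the worst greedy policy for all small $\epsilon$. Letting exploration vanish does not help.

**Entropy Regularization.** An entropy bonus also scales with the logarithm of a probability, so it may cancel this penalty. We fix a reference policy $\nu$ with positive probabilities and a temperature $\tau>0$, and define
$$J_\tau(\pi)=J(\pi)-\tau\,\mathrm{KL}(\pi\|\nu),\qquad \mathrm{KL}(\pi\|\nu)=\sum_{t=0}^T\mathrm E_\pi\Big[\log\frac{\pi(A_t\mid S_t)}{\nu(A_t\mid S_t)}\Big].$$
The learner adds the immediate reward $-\tau\log(\pi/\nu)(A_t\mid S_t)$ to the redistributed reward. This extra reward is Markov, so TD($\lambda$) learns its advantage function $\alpha^{\rm reg}$ without bias.

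**Definition 2.** A policy $\pi$ with positive probabilities is an *equilibrium* if $\alpha+(1-\lambda)\beta+\alpha^{\rm reg}=0$ at all state-action pairs. Its *regret* is $\max_{\pi'}J_\tau(\pi')-J_\tau(\pi)$.

Equilibria are the policies at which the expected update of a tabular softmax actor vanishes. They always exist (Section A5). Without hindsight bias, their regret would be zero.

**The Critical Temperature.** Let $n$ be the number of time steps at which some state offers more than one action. The remaining steps only add delay.

**Theorem 5.**

*(I) If $\tau\ge1-\lambda$, every equilibrium has regret at most $(n+1)(1-\lambda)^2/\tau$.*

*(II) If $\tau\ge\frac43(1-\lambda)$, every equilibrium has regret at most $(1-\lambda)^2/\tau$.*

*(III) If $\tau<1-\lambda$, there are MDPs with $n=1$ and uniform $\nu$ whose equilibria include ones of arbitrarily large regret. At the same time, $J(\nu)-J(\pi)$ can be arbitrarily close to $1-\tau/(1-\lambda)$.*

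The proof is in Section A5. The bounds in (I) and (II) do not depend on the horizon, on the numbers of states and actions, or on how well $\pi$ covers the optimal policy. For tasks with a bounded number of decisions, (I) and (III) show that the critical temperature is exactly $1-\lambda$.

**Avoiding the Bias.** The bias is caused by attaching $\ell_{t+1}$ to the pair that follows the transition. It disappears if $X_t$ receives $v(S_{t+1})-v(S_t)=\alpha(X_t)+\ell_{t+1}$, which is potential-based shaping [7]. It also disappears for $\lambda=1$, and for the variant of [1] that only averages the immediate reward. Our results do not contradict Theorems 1–3 of [1]. They show that the justification of $Q$-learning given there fails in general.

**Limitations.** We assume an exact redistribution and a converged critic. Theorem 5 describes equilibria and does not assert that an actor converges to one. If the number of decisions is unbounded, we locate the critical temperature only within a factor of $4/3$. The exploration probability $\epsilon_0$ in Theorem 4 is exponentially small in $1/(1-\lambda)$, and Theorem 3 shows that some such rarity is needed to reverse a large value gap. We make no claim about the size of the bias in the experiments of [1].

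## 4 Artificial Tasks

Two tasks show that our bounds are sharp. Both have a single decision followed by a delay. We solve them analytically in the appendix.

**(I) The Echo** shows how luck becomes apparent skill. The agent chooses a sign $Z_0=A_0\in\{\pm1\}$ uniformly. The environment then passes the sign on with noise: $Z_k\in\{\pm1\}$ has mean $\rho_kZ_{k-1}$ given the past, where $\rho_k\in(0,1)$ is rational. With $\gamma_k=\rho_1\cdots\rho_k$ and a rational number $\sigma$, an account evolves as
$$Y_k=Y_0+\sigma Z_0+\sum_{j=1}^k e_j\quad(k\ge1),\qquad e_j=\gamma_j\,(Z_j-\rho_jZ_{j-1}).$$
Let $\Delta>0$ be such that $\sigma$ and all values of the $e_j$ are integer multiples of $\Delta$. The opening balance $Y_0$ is uniform on $\{\Delta,2\Delta,\dots,N\Delta\}$. The states are $S_0=Y_0$ and $S_k=(k,Z_k,Y_k)$, and the return is $G=Y_T$.

For $\sigma=0$ the action has no effect on the expected return. However, visitors of positive states were lucky on average, and the action $+1$ leads to these states more often. **For large $N$ and suitable $\rho_k$, the bias approaches the bound of Theorem 2.**

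**(II) The Corridor** shows how a rare action inherits the bad luck of others. Its parameters are $y\in(0,1)$, $\theta\in(0,\frac14]$ and $d_0\in(0,\theta)$. Let $\Lambda=\log(\theta/d_0)$, choose an integer $T\ge\Lambda^2$, and set
$$m_k=d_0\,e^{k\Lambda/T}\quad(0\le k\le T),\qquad p_k=\sqrt{m_k/\theta},\qquad w_k=\frac{m_k-m_{k-1}}{p_k}\quad(1\le k\le T).$$
With probability $\omega=1-\sum_kw_k$, the episode starts in the only state that offers a choice. The action *enter* leads through the corridor states $s^{\rm c}_1,\dots,s^{\rm c}_T$ to the return $y$. The action *quit* leads through separate states to the return 0.

With probability $w_k$, the episode instead starts on the $k$th side path, which consists of states of its own. At time $k$, this path falls into $s_k^{\rm c}$ with probability $p_k$. Otherwise it continues separately to the return 1.

Falling into the corridor is bad luck. If *enter* is rare, most visitors of the corridor have fallen into it, and TD charges their bad luck to *enter*. **The Corridor attains Theorem 3 up to an additive constant, and it contains the traps of Theorems 4 and 5.**

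**Conclusion.** TD learning on an optimal reward redistribution credits actions with the luck of other episodes. This bias is controlled by $1-\lambda$, by the variance due to luck, and by the logarithm of the visitation probability, uniformly in the delay. It can lock in the worst policy, and an entropy bonus of order $1-\lambda$ prevents this.

# Appendix

We use two standard facts.

**(F1) Performance difference** [16]. For Markov rewards, the expected total reward of $\pi'$ minus that of $\pi$ equals the expected sum, under $\pi'$, of the advantages of $\pi$.

**(F2) Gibbs variational inequality.** For distributions $P'$ and $P$ on a finite set and a real function $f$, we have $\mathrm E_{P'}[f]\le\mathrm{KL}(P'\|P)+\log\mathrm E_P[e^f]$.

The quantities $u$, $b$ and $U$ are linear in $G$ and vanish for constant $G$. Replacing $G$ by $1-G$ therefore changes their sign, and replacing $G$ by $\delta+(1-\delta)G$ multiplies them by $1-\delta$. Thus, in the bounds for $G\in[0,1]$, it suffices to prove the upper bound. We may also assume $G\ge\delta>0$ and then let $\delta\to0$.

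## A1 The Limit of TD Learning

*Proof of Theorem 1.* PART (I). The target of SARSA($\lambda$) at $X_t$ is
$$\sum_{j=0}^{T-t}\lambda^jR_{t+j+1}+(1-\lambda)\sum_{j=1}^{T-t}\lambda^{j-1}Q(X_{t+j}).$$
Each table entry is the average of its targets, and these targets contain only entries of later time steps. Suppose that the later entries converge almost surely. Replacing them by their limits changes the average by $o(1)$, and it makes the targets at a given pair independent and identically distributed.

By backward induction and the strong law of large numbers, all entries converge. Write $\mathrm E_t=\mathrm E[\,\cdot\mid X_t]$. By (1), the limit is the unique solution of
$$Q(X_t)=q(X_t)-\psi(S_t)+(1-\lambda)\sum_{j=1}^{T-t}\lambda^{j-1}\,\mathrm E_t[Q(X_{t+j})].\tag{A1}$$
For $k>t$, the function $Q^\lambda$ of the theorem satisfies
$$\mathrm E_t[Q^\lambda(X_k)]=\mathrm E_t[u(S_k)]+(1-\lambda)\sum_{i>k}\mathrm E_t[u(S_i)].$$
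In the sum in (A1), the term $\mathrm E_t[u(S_i)]$ therefore has the coefficient
$$\lambda^{i-t-1}+(1-\lambda)\sum_{j=1}^{i-t-1}\lambda^{j-1}=1 .$$
Hence the sum equals $b(X_t)$, and $Q^\lambda$ solves (A1).

PART (II). The same induction gives convergence of the state values. Let $V^\lambda(s)=\sum_a\pi(a\mid s)\,Q^\lambda(s,a)$. Since $\mathrm E_t[V^\lambda(S_k)]=\mathrm E_t[Q^\lambda(X_k)]$ for $k>t$, the TD($\lambda$) target formed with $V^\lambda$ has mean $Q^\lambda(X_t)$ given $X_t$. Thus $V^\lambda$ is the limit. GAE is this target minus $V^\lambda(S_t)$, so its mean is $Q^\lambda-V^\lambda=\alpha+(1-\lambda)\beta$.

PART (III). The same induction applies to the target $R_{t+1}+\max_aQ(S_{t+1},a)$, where the maximum is zero for $t=T$. The limit solves the Bellman optimality equation for the Markov reward $q-\psi$. This reward equals $v+\alpha$ at $t=0$ and $u+\alpha$ later. By (F1), its expected sum under $\pi'$ is $J(\pi')+U(\pi')$. ∎

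## A2 Mean Square Bounds

*Proof of Theorem 2.* PART (I): the inequality. Write $\beta_t=\beta(X_t)$ and $B=\sum_t\mathrm E[\beta_t^2]$. We must show that $B\le c_T^2\,\mathrm{Luck}$. Define
$$H_k=\mathrm E\Big[\sum_{t<k}\beta_t\;\Big|\;S_k\Big],\qquad W_k=H_k+\beta_k,$$
so that $H_0=0$. The Markov properties of the transitions and of the policy give $H_k=\mathrm E[W_{k-1}\mid S_k]$. Together with $\mathrm E[\beta_k\mid S_k]=0$, this yields
$$\mathrm E[H_kW_{k-1}]=\mathrm E[H_k^2],\qquad \mathrm E[W_k^2]=\mathrm E[H_k^2]+\mathrm E[\beta_k^2].\tag{A2}$$

The difference $b(X_t)-\beta_t$ is a function of $S_t$. Therefore
$$B=\sum_t\mathrm E[\beta_t\,b(X_t)]=\sum_{k=1}^T\sum_{t<k}\mathrm E[\beta_t\,u(S_k)]=\sum_{k=1}^T\mathrm E[H_k\,u(S_k)]=\sum_{k=1}^T\mathrm E[H_k\,\ell_k].$$
Since $W_{k-1}$ is a function of $X_{k-1}$ and $\mathrm E[\ell_k\mid X_{k-1}]=0$, we may subtract any multiple of $W_{k-1}$ from $H_k$. The Cauchy–Schwarz inequality then gives
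$$B^2\le\mathrm{Luck}\cdot\sum_{k=1}^T\mathrm E\big[(H_k-c_{T-k+1}W_{k-1})^2\big].\tag{A3}$$

By (A2) and the identity $2c_{T-k+1}-1=c_{T-k}^2$, the $k$th summand equals
$$c_{T-k+1}^2\big(\mathrm E[H_{k-1}^2]+\mathrm E[\beta_{k-1}^2]\big)-c_{T-k}^2\,\mathrm E[H_k^2].$$
The terms containing $H$ telescope to zero, because $H_0=0$ and $c_0=0$. The sum in (A3) is therefore $\sum_{t<T}c_{T-t}^2\,\mathrm E[\beta_t^2]$, which is at most $c_T^2B$. This proves the inequality.

PART (II): sharpness. In the Echo we have $q(X_0)=Y_0+\sigma A_0$, and $v(S_k)=Y_k$ for $k\ge1$. Hence $\alpha(X_0)=\sigma A_0$ and $\ell_k=e_k$, so that
$$\mathrm{Skill}=\sigma^2,\qquad \mathrm{Luck}=L:=\sum_{k=1}^T\gamma_k^2(1-\rho_k^2).$$
The signs are uniform, so $\mathrm E[Z_{k-1}\mid Z_k]=\rho_kZ_k$. It follows that $\mathrm E[e_k\mid Z_k]=\gamma_k(1-\rho_k^2)Z_k$.

Let $D$ be a bound on all $|Y_k-Y_0|$ that does not depend on $N$. Suppose that $Y_0$ has distance at least $2D$ from both ends of its range. Then each value of $Y_k$ that can follow has distance at least $D$ from both ends. Such a value has probability $1/N$ given any sequence of signs, so it carries no information about the signs. Consequently, $u(S_k)=\gamma_k(1-\rho_k^2)Z_k$.

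Using $\mathrm E[Z_k\mid Z_0]=\gamma_kZ_0$, we obtain
$$b(X_0)=\beta(X_0)=L\,A_0\tag{A4}$$
for these opening balances. Their probability tends to 1 as $N\to\infty$, while $\beta$ stays bounded. Thus $B\to L^2$ and $B/\mathrm{Luck}\to L$.

It remains to choose the $\rho_k$. We have $L=L_1$, where $L_{T+1}=0$ and $L_k=\rho_k^2\,(1-\rho_k^2+L_{k+1})$. For $\rho_k^2=c_{T-k+1}$, backward induction gives $L_k=c_{T-k+1}^2$, because $c_j(1-c_j+c_{j-1}^2)=c_j^2$. Rational $\rho_k$ therefore bring $L$ arbitrarily close to $c_T^2$. ∎

*Proof of Corollary 1.* The function $\hat\alpha$ has mean zero in each state, so it is the score of $\pi_\eta$ at $\eta=0$. By (F1), Cauchy–Schwarz and Theorem 2, the derivative is
$$\sum_t\mathrm E[\alpha(X_t)\,\hat\alpha(X_t)]\;\ge\;\mathrm{Skill}-(1-\lambda)\,c_T\sqrt{\mathrm{Skill}\cdot\mathrm{Luck}} .$$
This proves the first claim.

In the Echo, (A4) shows that the derivative tends to $\sigma^2+(1-\lambda)\sigma L$. This limit is negative for $-(1-\lambda)L<\sigma<0$. In that range, $\mathrm{Skill}/\mathrm{Luck}=\sigma^2/L$ comes arbitrarily close to $(1-\lambda)^2L$, and hence to $(1-\lambda)^2c_T^2$. ∎

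*Proof of Proposition 1.* Inner products and norms are those of $L^2$. Take $f$ in the range of $\Pi_t$. Set $H_t=f$ and $H_k=((1-\lambda)\Pi_k+\lambda)H_{k-1}$ for $k>t$. Each $H_k$ is $\mathcal F_k$-measurable.

The projections are self-adjoint, and $R_{k+1}$ is orthogonal to all $\mathcal F_{k-1}$-measurable variables. Unrolling $G_t^\lambda$ therefore gives
$$\langle f,\,Q_t-\Pi_tR_{t+1}\rangle=\sum_{k>t}\langle H_k,R_{k+1}\rangle=\sum_{k>t}\langle H_k-H_{k-1},R_{k+1}\rangle .$$
With $z_k=(I-\Pi_k)H_{k-1}$, we have
$$H_k-H_{k-1}=-(1-\lambda)z_k,\qquad \|H_{k-1}\|^2-\|H_k\|^2=(1-\lambda^2)\|z_k\|^2 .$$
It follows that $\sum_{k>t}\|H_k-H_{k-1}\|^2\le\frac{1-\lambda}{1+\lambda}\|f\|^2$. Moreover, $\sum_{k>t}\|R_{k+1}\|^2\le\mathrm{Var}[G]$. Cauchy–Schwarz with $f=Q_t-\Pi_tR_{t+1}$ completes the proof. ∎

## A3 Pointwise Bounds

**Lemma A1.** *In the Corridor, $\omega\ge1-2\theta$ and $b(\text{quit})=0$. If $\omega\,\pi(\text{enter})\le d_0$, then*
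$$b(\text{enter})\le-(1-y)\,(\Lambda-5/2).$$

*Proof.* Since $m_T=\theta$, we have
$$\sum_{k=1}^T\frac{m_k-m_{k-1}}{\sqrt{m_k}}\le2\sum_{k=1}^T\big(\sqrt{m_k}-\sqrt{m_{k-1}}\big)\le2\sqrt\theta .\tag{A5}$$
This gives $\sum_kw_k\le2\theta$. All luck after *quit* is zero, so $b(\text{quit})=0$.

Let $d=\omega\,\pi(\text{enter})$. The state $s_k^{\rm c}$ has probability $m_k+d-d_0\le m_k$. Arrivals from *enter* or from the previous corridor state have luck zero. Arrivals from the $k$th side path have probability $m_k-m_{k-1}$, and their luck is
$$y-(p_ky+1-p_k)=-(1-y)(1-p_k).$$
Therefore
$$b(\text{enter})=-(1-y)\sum_{k=1}^T(1-p_k)\,\frac{m_k-m_{k-1}}{m_k+d-d_0}\;\le\;-(1-y)\sum_{k=1}^T(1-p_k)\,\frac{m_k-m_{k-1}}{m_k}.\tag{A6}$$
Without the factors $1-p_k$, the last sum is $T(1-e^{-\Lambda/T})\ge\Lambda-\Lambda^2/(2T)\ge\Lambda-\frac12$. By (A5), the terms containing $p_k$ reduce it by at most 2. ∎

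*Proof of Theorem 3.* PART (I): the upper bound. Assume $G\ge\delta>0$, and let $x$ be a pair at time $t$. Write $M_k=q(X_k)$, $\psi_k=\psi(S_k)$ and $\mathrm E_x=\mathrm E[\,\cdot\mid X_t=x]$. Define
$$\Xi=\prod_{k=t+1}^T\frac{M_{k-1}}{\psi_k}.$$
The Markov property gives $\mathrm E[M_{k-1}\mid X_k,\dots,X_T]=\psi_k$. Integrating out the factors in the order $k=t+1,\dots,T$ shows that $\mathrm E[\Xi]=1$. Hence $\mathrm E_x[\Xi]\le1/d$.

We use the inequality $m-\mu\le m\log(m/\mu)$ and the martingale property of $M$:
$$b(x)=\sum_{k>t}\mathrm E_x[M_k-\psi_k]\le\sum_{k>t}\mathrm E_x\Big[M_k\log\frac{M_k}{\psi_k}\Big]=\mathrm E_x\Big[M_T\sum_{k>t}\log\frac{M_k}{\psi_k}\Big]=\mathrm E_x\Big[M_T\log\frac{\Xi M_T}{q}\Big].$$
The variable $M_T/q$ is a probability density under $\mathrm E_x$. Jensen's inequality and $M_T\le1$ give
$$b(x)\le q\log\mathrm E_x\Big[\frac{\Xi M_T^2}{q^2}\Big]\le q\log\frac1{q^2d}.$$
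The lower bound follows by symmetry. The bound on $|b(x)|$ follows from $q\log(1/q)\le1/e$.

PART (II): sharpness. Take the Corridor with $y=q$, $\theta=\frac14$ and $d_0=d$, and let $\pi(\text{enter})=d/\omega$. This probability is below $\frac12$, since $\omega\ge\frac12$. Lemma A1 and $\log4+\frac52<4$ give the example with negative bias. Taking $y=1-q$ and replacing $G$ by $1-G$ gives the example with positive bias. ∎

## A4 Traps at the Worst Policy

*Proof of Theorem 4.* Take the Corridor with $y=1-\delta/2$ and $\theta=\delta/4$. Always entering gives at least $(1-2\theta)y\ge1-\delta$, and always quitting gives at most $2\theta\le\delta$.

Choose $d_0$ so small that $(1-\lambda)(1-y)(\Lambda-\frac52)>y$, and put $\epsilon_0=d_0$. For $\pi(\text{enter})\le\epsilon_0$, Lemma A1 gives
$$Q^\lambda(\text{enter})=y+(1-\lambda)\,b(\text{enter})<0=Q^\lambda(\text{quit}).$$
The GAE advantages have the same order. There are no later decisions, so $Q$-learning converges to $Q^0$, which also prefers *quit*. ∎

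## A5 The Critical Temperature

The key step bounds the phantom return of any policy by its divergence from $\pi$.

**Lemma A2.** *Let $G\in[0,1]$, let $\pi'$ be a Markov policy, and let $K=\mathrm{KL}(\pi'\|\pi)$. For every $\eta\in(0,1]$,*
$$|U(\pi')|\le\frac K\eta+\eta\,\min\Big\{\frac K3+\frac34,\;n+1\Big\}.$$

*Proof.* Assume $G\ge\delta>0$, and write $\mathrm E'$ for expectations under $\pi'$. The functions $q$, $v$ and $u$ are those of $\pi$. Both policies use the same transition probabilities, so $\mathrm E'[\ell_k\mid X_{k-1}]=0$.

**Step 1: the information erased by merging is at most $K$.** We use three divergences of $\pi'$ from $\pi$:

- $K_t=\mathrm E'[\mathrm{KL}(\pi'(\cdot\mid S_t)\,\|\,\pi(\cdot\mid S_t))]$, so that $K=\sum_tK_t$.
- $I_k$ is the divergence between the two laws of $S_k$.
- $D_k$ is the divergence between the two conditional laws of $X_{k-1}$ given $S_k$, averaged over $S_k$ under $\pi'$.

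Apply the chain rule to $(X_{k-1},S_k)$ in both orders. This gives $I_{k-1}+K_{k-1}=I_k+D_k$. Since $I_0=0$, we obtain $\sum_{k=1}^TD_k\le K$.

**Step 2: hindsight luck requires erased information.** Apply (F2) to the conditional laws of $X_{k-1}$ given $S_k=s$, with $f=\log(1-\eta\ell_k)$. This function is finite because $\ell_k\le1-\delta$. Under $\pi$,
$$\log\mathrm E[e^f\mid S_k=s]=\log(1-\eta\,u(s))\le-\eta\,u(s).$$
Now average over $s$ under $\pi'$ and use $\mathrm E'[\ell_k]=0$. With $g(z)=-z-\log(1-z)$, we get
$$\eta\,\mathrm E'[u(S_k)]\le D_k+\mathrm E'[g(\eta\ell_k)].\tag{A7}$$

**Step 3: the remainder is a Bregman divergence.** Let $h(m)=m\log m-m/2$. For $m,y\in(0,1]$, its Bregman divergence is
$$\Gamma(y,m)=h(y)-h(m)-h'(m)(y-m)=y\log(y/m)-(y-m).$$
We claim that
$$g(\eta(y-m))\le\eta^2\,\Gamma(y,m).\tag{A8}$$

First let $y\le m$. Then (A8) follows from $g(z)\le z^2/2$ for $z\le0$, together with $h''\ge1$.

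Now let $y>m$. The series $g(z)=\sum_{j\ge2}z^j/j$ gives $g(\eta(y-m))\le\eta^2g(y-m)$. The weighted inequality of arithmetic and geometric means gives
$$1-y+m=(1-y)\cdot1+y\cdot\frac my\ge\Big(\frac my\Big)^y .$$
Taking logarithms yields $g(y-m)\le\Gamma(y,m)$, which proves (A8).

We apply (A8) with $y=v(S_k)$ and $m=q(X_{k-1})$. The linear term of $\Gamma$ has mean zero under $\pi'$. Summing (A7) over $k$ and using Step 1, we obtain $U(\pi')\le K/\eta+\eta\,C$, where
$$\begin{aligned}C&=\sum_{k=1}^T\mathrm E'\big[h(v(S_k))-h(q(X_{k-1}))\big]\\&=\mathrm E'\big[h(v(S_T))-h(v(S_0))\big]+\sum_{t=0}^{T-1}\mathrm E'\big[h(v(S_t))-h(q(X_t))\big].\end{aligned}\tag{A9}$$

**Step 4: two bounds on $C$.** On $(0,1]$, the function $h$ takes values in $[-e^{-1/2},0]$. Each expectation in the second line of (A9) is therefore at most $e^{-1/2}<\frac34$. The term for time $t$ vanishes if no state at that time offers a choice. Hence $C\le n+1$.

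For the other bound, we show that $e^{-3h}$ is concave on $(0,1]$. Its second derivative has the sign of $3m(\log m+\frac12)^2-1$. The function $m(\log m+\frac12)^2$ has its only interior local maximum at $m=e^{-5/2}$, with value $4e^{-5/2}<0.329$. At $m=1$ its value is $\frac14$. Both values are below $\frac13$, which proves concavity.

Jensen's inequality now gives
$$\sum_a\pi(a\mid s)\,e^{-3h(q(s,a))}\le e^{-3h(v(s))}.$$
Applying (F2) to $\pi'(\cdot\mid s)$ and $\pi(\cdot\mid s)$ with $f=-3h(q(s,\cdot))$, we find
$$\mathrm E'\big[h(v(S_t))-h(q(X_t))\big]\le K_t/3 .$$
Thus $C\le K/3+\frac34$. The lower bound on $U(\pi')$ follows by symmetry. ∎

**Existence of equilibria.** Map $\pi$ to the maximizer of $\pi'\mapsto J_\tau(\pi')+(1-\lambda)U(\pi')$. This maximizer is the soft-optimal policy for the return $G$ with additional state rewards $(1-\lambda)u$, and it depends continuously on $u$. Since $|u|\le1$, all its probabilities exceed a constant $c>0$ that does not depend on $\pi$.

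On the compact convex set of policies with probabilities at least $c$, the function $u$ is continuous in $\pi$. Brouwer's theorem gives a fixed point. A soft-optimal policy has zero regularized advantages, and $\beta$ is the advantage function of the state reward $u$. Hence the fixed point is an equilibrium.

*Proof of Theorem 5.* PARTS (I) and (II). Let $\pi$ be an equilibrium, and let $K=\mathrm{KL}(\pi'\|\pi)$. We apply (F1) twice. For the state reward $u$ we have $U(\pi)=0$, so
$$\sum_t\mathrm E_{\pi'}[\beta(X_t)]=U(\pi').$$
For the return together with the reward $-\tau\log(\pi/\nu)$, we obtain
$$\sum_t\mathrm E_{\pi'}[(\alpha+\alpha^{\rm reg})(X_t)]=J_\tau(\pi')+\tau K-J_\tau(\pi).$$
The equilibrium condition therefore gives
$$J_\tau(\pi')-J_\tau(\pi)=-\tau K-(1-\lambda)\,U(\pi').\tag{A10}$$

For (I), use Lemma A2 with $\eta=(1-\lambda)/\tau$. The terms containing $K$ cancel in (A10), and $(n+1)(1-\lambda)^2/\tau$ remains.

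For (II), Lemma A2 and $\eta\le1$ give $|U(\pi')|\le\frac{4K}{3\eta}+\frac{3\eta}4$. With $\eta=\frac{4(1-\lambda)}{3\tau}$, the terms containing $K$ cancel again, and $(1-\lambda)^2/\tau$ remains.

PART (III). Choose $y\in(0,1)$ with $(1-\lambda)(1-y)>\tau$. Take the Corridor with $N$ copies of the action *enter*, and let $\nu$ be uniform on the $N+1$ actions. Consider the policy that gives probability $p/N$ to each copy and $1-p$ to *quit*.

Let $b_p$ be the bias of *enter* under this policy. It is given by (A6) with $d=\omega p$, so it is bounded and continuous in $p$. The policy is an equilibrium exactly if
$$F(p):=y+(1-\lambda)\,b_p-\tau\log\frac{p}{N(1-p)}=0 .$$
We have $F(p)\to+\infty$ as $p\to0$. On the other hand, Lemma A1 gives
$$F(d_0)\le y-(1-\lambda)(1-y)\Big(\log\frac\theta{d_0}-\frac52\Big)+\tau\log\frac N{d_0}.$$
For fixed $N$ and $\theta$, the right side is negative once $d_0$ is small enough, because $(1-\lambda)(1-y)>\tau$. Hence there is an equilibrium $\pi$ with $p<d_0$.

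This equilibrium satisfies
$$J(\nu)-J(\pi)=\omega\,y\Big(\frac N{N+1}-p\Big),\qquad \mathrm{KL}(\pi\|\nu)\ge\omega\big((1-p)\log(N+1)-\log2\big).$$
Its regret is at least $J(\nu)-J(\pi)+\tau\,\mathrm{KL}(\pi\|\nu)$, which tends to infinity with $N$. Finally, take $\theta$ small, $N$ large, and $y$ close to $1-\tau/(1-\lambda)$. Then $J(\nu)-J(\pi)$ is arbitrarily close to $1-\tau/(1-\lambda)$. ∎

## A6 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. *NeurIPS*, 2019. arXiv:1806.07857.

[2] J. Schulman, P. Moritz, S. Levine, M. I. Jordan, and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

[3] V. P. Patil, M. Hofmarcher, M.-C. Dinu, M. Dorfer, P. M. Blies, J. Brandstetter, J. A. Arjona-Medina, and S. Hochreiter. Align-RUDDER: Learning from few demonstrations by reward redistribution. arXiv:2009.14108, 2020.

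[4] M. Ielanskyi, K. Schweighofer, L. Aichberger, and S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.

[5] M. Holzleitner, L. Gruber, J. Arjona-Medina, J. Brandstetter, and S. Hochreiter. Convergence proof for actor-critic methods applied to PPO and RUDDER. arXiv:2012.01399, 2020.

[6] E. Wiewiora, G. Cottrell, and C. Elkan. Principled methods for advising reinforcement learning agents. *ICML*, 2003.

[7] A. Y. Ng, D. Harada, and S. J. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[8] S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

[9] M. D. Pendrith and M. J. McGarity. An analysis of direct reinforcement learning in non-Markovian domains. *ICML*, 1998.

[10] B. Han, Z. Ren, Z. Wu, Y. Zhou, and J. Peng. Off-policy reinforcement learning with delayed rewards. arXiv:2106.11854, 2021.

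[11] H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024. arXiv:2402.12874.

[12] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[13] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[14] H. van Hasselt, S. Madjiheurem, M. Hessel, D. Silver, A. Barreto, and D. Borsa. Expected eligibility traces. *AAAI*, 2021.

[15] L. Moser. On a problem of Cayley. *Scripta Mathematica*, 22, 1956.

[16] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
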